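\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ser}{\R\langle\!\langle\Sigma\rangle\!\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Obs}{\mathcal O}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Lsep}{L_{\mathrm{sep}}}

\title{Minimising polynomial control systems:\\
a sharp dimension bound, and undecidability\\
relative to a commutative regular language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clemente has shown that equivalence of control systems with affine input and
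polynomial state dynamics is decidable, also when their generating series are
compared only on a commutative regular language. We investigate whether these
results extend from comparing systems to minimising them.

Relative to a commutative regular language, they do not. It is undecidable
whether a two-input polynomial system of dimension $21$ can be replaced by a
system of smaller dimension which has the same output whenever one of the two
inputs is identically zero. This holds whether the replacement is required to be
polynomial or merely analytic. When the whole generating series must be
preserved, we show that the least dimension of a polynomial realisation is
$\tau$ or $\tau+1$, where $\tau$ is the transcendence degree of the observation
algebra, and that both values occur. Approximating this dimension is coNP-hard,
and so is the bilinear immersion problem. We do not settle whether these last
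two problems admit an algorithm.
\end{abstract}

\section{Introduction}

A \emph{polynomial system} of dimension $k$ with $m$ inputs has the form
\begin{equation}\label{eq:system}
  x' = \sum_{j=0}^m u_j\cdot p_j(x), \qquad y=q(x), \qquad x(0)=x_0\in\R^k,
\end{equation}
where $u_0=1$, the $p_j$ are polynomial vector fields, and $q$ is a polynomial.
Its input-output behaviour is encoded by a \emph{generating series}
$g:\Sigma^*\to\R$ over $\Sigma=\{a_0,\dots,a_m\}$. The series arising in this
way are called \emph{shuffle finite}. Clemente~\cite{Cle25} decides equivalence,
input independence, and linearity of polynomial systems by means of two facts:
zeroness of shuffle-finite series is decidable~\cite{Cle24}, and these series
are effectively closed under restriction to commutative regular languages.

For linear and bilinear systems, the equivalence algorithm comes with a
minimisation algorithm. For analytic systems, Fliess~\cite{Fli83} proved that
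the least dimension of a realisation is the Lie rank of the series. Whether
shuffle-finite series have a comparable theory is left open
in~\cite[Sec.~I-B]{Cle25}. We study three forms of this question.

\begin{enumerate}[label=(M\arabic*)]
\item \emph{Dimension}: Which invariant of $g$ determines the least dimension
$\dim g$ of a polynomial system with generating series $g$?

\item \emph{Reduction}: Given a polynomial system, is there an equivalent one of
smaller dimension?

\item \emph{Relative reduction}: Call two systems \emph{$L$-equivalent} if their
generating series agree on the language $L$. Given a polynomial system, is there
an $L$-equivalent one of smaller dimension? This models the situation where only
part of the behaviour has to be preserved. For example, take the commutative
regular language
\[
  \Lsep := \{a_0,a_1\}^*\cup\{a_0,a_2\}^*.
\]
Two systems are $\Lsep$-equivalent iff they have the same output on all inputs
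of the form $(u_1,0)$ or $(0,u_2)$, by~\cite[Lemma~5]{Cle25}.
\end{enumerate}

\subsection{Contributions}

For commutative regular $L$, a proposed solution to (M3) with rational
coefficients can be checked by~\cite[Theorems~2 and~4]{Cle25}. Our main result
is that the existence of a solution cannot be decided.

\begin{theorem}\label{thm:undec}
It is undecidable whether a given two-input polynomial system of dimension $21$
with integer data is $\Lsep$-equivalent to a polynomial system of dimension at
most $20$. The problem remains undecidable if the smaller system is allowed to
be analytic.
\end{theorem}

Consequently, the degree of the smaller system has no computable bound
(Corollary~\ref{cor:degree}). The analytic version of the problem is decidable
for $L=\Sigma^*$ (Remark~\ref{rem:lie}), so there the undecidability is due to
the language.

Our second result answers (M1) up to an additive error of one. The
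\emph{observation algebra} $\Obs(g)$ is the shuffle algebra generated by $g$ and
its iterated left derivatives. Let $\tau(g)$ be its transcendence degree
over~$\R$.

\begin{theorem}\label{thm:dim}
Every shuffle-finite series $g$ satisfies $\tau(g)\le\dim g\le\tau(g)+1$.
For every positive value of $\tau$, each of the two bounds is attained by a
series of Lie rank one.
\end{theorem}

Thus the Lie rank gives no upper bound on $\dim g$. The lower bound in
Theorem~\ref{thm:dim} also shows that the number of states used by the closure
construction of~\cite{Cle25} is nearly optimal for cyclic groups
(Corollary~\ref{cor:blowup}).

Finally, we give a lower bound for (M2). It also applies to the \emph{bilinear
immersion problem}, posed in~\cite[Sec.~VI]{Cle25}, which asks whether a
polynomial system is equivalent to a bilinear one. Here polynomials are given as
lists of monomials, with binary coefficients and unary exponents.

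\begin{theorem}\label{thm:hard}
Fix $0<\eta<1$. Given a polynomial system of dimension $k\ge2$ with generating
series $g$, it is coNP-hard to distinguish $\dim g\le1$ from
$\dim g\ge k^{1-\eta}$. The bilinear immersion problem is coNP-hard. Both
statements hold already for systems without inputs.
\end{theorem}

\subsection{Related works}

Transcendence degrees of observation algebras are a standard tool in realisation
theory. They are used for polynomial systems on varieties~\cite{Bar88}, for
rational systems~\cite{WS92,NvS10}, and for Nash systems~\cite{NPvS13}; see
also~\cite{PP22}. These works allow a variety as the state space or allow
non-polynomial dynamics. The upper bound in Theorem~\ref{thm:dim} counts the
coordinates of a system of the form~\eqref{eq:system}, and it does not assume
that $\Obs(g)$ is finitely generated. Its last step (Lemma~\ref{lem:hyper}) is a
real version of Jelonek's theorem that smooth complex varieties are locally
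closed hypersurfaces of affine space~\cite{Jel00}.

Theorem~\ref{thm:undec} uses an idea of Denef and Lipshitz~\cite{DL84}, who
showed that the existence of a convergent solution to algebraic differential
equations is undecidable, because convergence can force a parameter to be an
integer. Their equations are singular, whereas~\eqref{eq:system} has a
convergent solution for every convergent input. Our task is to make every small
realisation contain a solution of such a singular equation. The encoding of
subset sums by sparse polynomials in Theorem~\ref{thm:hard} goes back to
Plaisted~\cite{Pla84}.

\section{Preliminaries}

\subsection{Formal series}

We have $0\in\N$. We write $\ser$ for the algebra of series
$f:\Sigma^*\to\R$ with the shuffle product. This is the only product of series
that we use, so we denote it by juxtaposition. The \emph{left derivatives},
given by $(\delta_af)_w=f_{aw}$, are derivations of $\ser$. We also write
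$(\delta_vf)_w=f_{vw}$ for a word $v$. A subalgebra is \emph{differential} if it
is closed under left derivatives.

The \emph{constant term} of $f$ is $f_\varepsilon$, and the \emph{order} of $f$
is the least length of a word with a nonzero coefficient. Orders add under
multiplication, and hence $\ser$ is an integral domain
(cf.~\cite[Ch.~6]{Reu93}). Series $y_1,\dots,y_n$ with zero constant term can be
substituted into any $F\in\R[[Y_1,\dots,Y_n]]$, and the chain rule
\begin{equation}\label{eq:chain}
  \delta_a\bigl(F(y)\bigr)=\sum_{i=1}^n(\partial_{Y_i}F)(y)\,\delta_ay_i
\end{equation}
holds. In particular, series with nonzero constant term are invertible.

Over a one-letter alphabet we identify $f$ with $\sum_n f_{a_0^n}t^n/n!$.
The shuffle product then becomes the usual product, and $\delta_{a_0}$ becomes
$d/dt$.

\subsection{Polynomial and analytic systems}

We identify the vector field $p_j$ with the derivation
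$\Delta_j=\sum_i p_{j,i}\,\partial_{X_i}$. In an \emph{analytic system}, the
vector fields and the output are only required to be real analytic near $x_0$.
A function $f$ on the state space generates the series
\[
  \sem f_{a_{j_1}\cdots a_{j_n}} := (\Delta_{j_n}\cdots\Delta_{j_1}f)(x_0),
\]
and the generating series of the system is $\sem q$. By the Leibniz rule,
\begin{equation}\label{eq:hom}
  f\mapsto\sem f \text{ is an algebra homomorphism, and }
  \sem{\Delta_jf}=\delta_{a_j}\sem f.
\end{equation}
For a polynomial system, $\sem{X_1},\dots,\sem{X_k}$ therefore generate a
differential algebra containing $\sem q$. Conversely, suppose that $k$ series
generate a differential algebra containing $g$. Expressing $g$ and the
derivatives of the generators as polynomials in the generators gives a system of
dimension $k$ for $g$, whose initial state is the tuple of their constant terms.
Hence $\dim g$ is the least number of algebra generators of a differential
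algebra containing $g$.

An analytic system is \emph{accessible} if the values at $x_0$ of the Lie
algebra generated by its vector fields span $\R^k$. It is \emph{observable} if
the differentials at $x_0$ of the functions $\Delta_{j_n}\cdots\Delta_{j_1}q$
span the dual space. We use two classical results.

\begin{lemma}[\cite{Fli83}, {\cite[Ch.~3]{Isi95}}]\label{lem:fliess}
Let $\mathcal A$ be an accessible and observable analytic system of dimension
$r$. Every analytic system with the same generating series has dimension at
least $r$. If its dimension is $r$, then a local analytic change of coordinates
maps its initial state, vector fields, and output to those of $\mathcal A$.
\end{lemma}

\begin{lemma}[\cite{Nag66}]\label{lem:nagano}
For every analytic system there is a germ of an analytic submanifold $N$ through
$x_0$, called its \emph{leaf}, whose tangent space at each point consists of the
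values of the Lie algebra generated by the vector fields.
\end{lemma}

An analytic function $f$ with $\sem f=0$ vanishes on the leaf. Indeed, some
iterated brackets form a frame of $N$ near $x_0$, and all iterated derivatives
of $f$ along this frame vanish at $x_0$.

\section{The dimension of shuffle-finite series}

In this section we prove Theorem~\ref{thm:dim}. We first construct a realisation
with $\tau+1$ generators and a denominator, and then remove the denominator
without adding a generator. For the commutative algebra we refer
to~\cite{Eis95}.

\subsection{Local coordinates}

Fix a shuffle-finite series $g$, let $\tau:=\tau(g)$, and let $A$ be a finitely
generated differential algebra containing $g$. Then
\[
  R:=\{f/h \mid f,h\in A,\ h_\varepsilon\ne0\}\subseteq\ser
\]
is a differential algebra and a Noetherian local ring. Its maximal ideal $\mm$
consists of the elements with zero constant term. The next lemma is the usual
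argument that a coherent module with a connection is locally free
(cf.~\cite[Prop.~8.8]{Kat70}).

\begin{lemma}\label{lem:free}
Let $M$ be a finitely generated $R$-module with additive maps
$\nabla_a:M\to M$, $a\in\Sigma$, such that
$\nabla_a(fe)=(\delta_af)e+f\nabla_ae$ for $f\in R$, $e\in M$. Then $M$ is free.
\end{lemma}
\begin{proof}
Take a minimal generating set $e_1,\dots,e_s$ and write
$\nabla_ae_j=\sum_i\Gamma_{aji}e_i$. Suppose that there is a nonzero relation
$\sum_ic_ie_i=0$, and choose one for which the least order $\ell$ of a
coefficient is as small as possible. By minimality of the generating set all
$c_i$ lie in $\mm$, so $\ell\ge1$. Hence some $\delta_ac_i$ has order $\ell-1$.
Applying $\nabla_a$ gives a relation whose $i$-th coefficient is
$\delta_ac_i+\sum_jc_j\Gamma_{aji}$. This has order $\ell-1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:local}
There are series $y_0,\dots,y_\tau$ with zero constant term, and an element $h$
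of $C:=\R[y_0,\dots,y_\tau]$ with nonzero constant term, such that $C$ has
transcendence degree $\tau$ and $C[1/h]$ contains $g$ and all $\delta_ay_i$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the module of K\"ahler differentials of $R$ over $\R$. It
carries the Lie derivatives
$\nabla_a(f\,df')=(\delta_af)\,df'+f\,d(\delta_af')$. They preserve the
submodule $\Omega_g$ generated by the $d(\delta_wg)$, $w\in\Sigma^*$. By
Lemma~\ref{lem:free}, the modules $\Omega$, $\Omega_g$, and $\Omega/\Omega_g$
are free. In characteristic zero, elements of a field are algebraically
independent iff their differentials are linearly independent. Thus the rank $n$
of $\Omega$ is the transcendence degree of $A$, and the rank of $\Omega_g$ is
$\tau$.

The ring $R$ has Krull dimension $n$, and $\mm/\mm^2\cong\Omega/\mm\Omega$ has
dimension $n$, so $R$ is regular. By Nakayama's lemma we can choose
$y_1,\dots,y_\tau$ of the form $\delta_wg-g_w$ whose differentials are a basis
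of $\Omega_g$. As $\Omega_g$ is a direct summand, they extend to generators
$y_1,\dots,y_n$ of $\mm$ whose differentials are a basis of $\Omega$. Every
$f\in R$ then has a Taylor expansion $\hat f\in\R[[Y_1,\dots,Y_n]]$, with the
following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $f=\hat f(y_1,\dots,y_n)$ in $\ser$, since elements of $\mm^\ell$
have order at least $\ell$.
\item If $df=\sum_if_i\,dy_i$, then $\partial_{Y_i}\hat f=\hat f_i$, since the
derivation $f\mapsto\partial_{Y_i}\hat f$ factors through $\Omega$.
\end{enumerate}

Consider the homomorphism
\[
  \pi:R\to\ser,\qquad \pi(f):=\hat f(y_1,\dots,y_\tau,0,\dots,0),
\]
and its image $B$. For $f\in\Obs(g)$ we have $df\in\Omega_g$. By~(ii), $\hat f$
involves only $Y_1,\dots,Y_\tau$, and by~(i), $\pi(f)=f$. Hence
$\Obs(g)\subseteq B$. By~\eqref{eq:chain} and~(ii),
\[
  \delta_a\pi(f)=\sum_{i=1}^\tau\pi(f_i)\,\delta_ay_i\qquad(f\in R).
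\]
Since $\delta_ay_i\in\Obs(g)$ for $1\le i\le\tau$, the algebra $B$ is
differential.

As a quotient of $R$, the algebra $B$ is a local ring essentially of finite type
over $\R$. Its residue field is $\R$, and its maximal ideal is generated by
$y_1,\dots,y_\tau$. It is therefore unramified over $\R[y_1,\dots,y_\tau]$. The
local structure theorem for unramified maps~\cite[Tag~0395]{Stacks} says that
such a local ring is a localisation of an algebra generated over the base by one
element. So $B$ is the localisation of $C=\R[y_0,y_1,\dots,y_\tau]$ at
$\langle y_0,\dots,y_\tau\rangle$, for some $y_0\in B$ with zero constant term.

The transcendence degree of $C$ is the Krull dimension of $B$. It is at most
$\tau$ because the maximal ideal of $B$ has $\tau$ generators, and at least
$\tau$ because $\Obs(g)\subseteq B$. Finally, let $h$ be a common denominator of
the finitely many elements $g,\delta_ay_i\in B$.
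\end{proof}

\subsection{Removing the denominator}

\begin{lemma}\label{lem:hyper}
Let $C$ and $h$ be as in Lemma~\ref{lem:local}, with $\tau\ge1$. There is a
multiple $e\in C$ of $h$ with nonzero constant term such that $C[1/e]$ is
generated by $\tau+1$ series.
\end{lemma}
\begin{proof}
Write $C=\R[Y_0,\dots,Y_\tau]/\langle F\rangle$ with $F$ irreducible, and let
the polynomial $H$ represent $h$. Since $F(0)=0\ne H(0)$, the two polynomials
are coprime. Their common complex zeros thus form a set $S\not\ni0$ of dimension
at most $\tau-1$. The complex lines joining $0$ to points of $S$ lie in a proper
algebraic subset of $\C^{\tau+1}$. Choose a real vector outside this subset at
which the top homogeneous part of $F$ does not vanish. After a linear change of
generators, this vector is $(1,0,\dots,0)$. We may therefore assume that $F$ is
monic in $Y_0$, and that $F(Y_0,0)$ and $H(Y_0,0)$ have no common complex root.

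Now $C$ is a free module of finite rank over $\R[y_1,\dots,y_\tau]$. Let
$\nu\in\R[y_1,\dots,y_\tau]$ be the determinant of multiplication by $h$. By the
Cayley--Hamilton theorem, $h$ divides $\nu$ in $C$. The constant term of $\nu$
is the product of $H(\rho,0)$ over the roots $\rho$ of $F(Y_0,0)$, so it is
nonzero.

Choose $c\in\R$ with $F(c,0)\ne0$ and put $f:=F(c,y_1,\dots,y_\tau)$. Since
$F(y_0,\dots,y_\tau)=0$, we have $f=(y_0-c)\,b$ for some $b\in C$. Define
\[
  e:=f\nu,\qquad z:=\frac{y_0-c}{f^2\nu}\in C[1/e].
\]
The algebra $\R[z,y_1,\dots,y_\tau]$ contains $y_0=c+f^2\nu z$, and hence all
of $C$. It also contains $bz=1/e$. Therefore it equals $C[1/e]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Every differential algebra containing $g$ contains $\Obs(g)$, which gives the
lower bound. If $\tau=0$, the local ring $B$ above is $\R$, so $g$ is constant
and $\dim g=0$. Otherwise take $e$ from Lemma~\ref{lem:hyper}. The algebra
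$C[1/e]$ contains $C[1/h]$, and thus contains $g$ and $\delta_aC$. It also
contains $\delta_a(1/e)=-(\delta_ae)/e^2$. So it is differential, and
$\dim g\le\tau+1$.

For sharpness, let $\lambda_1,\dots,\lambda_n\in\R$ be linearly independent over
$\Q$, and consider the one-letter series
\[
  g:=\sum_{i=1}^n\exp(\lambda_it),\qquad \tilde g:=g+\exp(-\lambda_1t).
\]
Both have Lie rank one, being nonconstant analytic outputs of the clock $x'=1$.
In both cases the derivatives span the individual exponentials, so
$\tau(g)=\tau(\tilde g)=n$. The $n$ exponentials in $g$ generate a differential
algebra, so $\dim g=n$. An algebra with $n$ generators containing
$\Obs(\tilde g)$ would be a polynomial ring, and $\exp(\lambda_1t)$ would be a
nonconstant unit in it. Hence $\dim\tilde g=n+1$.
\end{proof}

\begin{remark}
Realisations of least dimension are not unique up to polynomial changes of
coordinates. For every $j\ge1$, the system $x'=x/j$, $y=x^j$, $x(0)=1$ has
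output $\exp(t)$, while polynomial automorphisms of the line preserve the degree
of the output polynomial.
\end{remark}

\subsection{The cost of support restrictions}

Suppose that $\dim g\le k$ and that $L$ is recognised by a commutative monoid
with $n$ elements. The proof of~\cite[Theorem~2]{Cle25} realises the restriction
$g|_L$ in dimension $kn$. This is nearly optimal.

\begin{corollary}\label{cor:blowup}
Let $k\ge2$, $n\ge1$, and let $L=(a_0^n)^*$, which is recognised by $\Z/n\Z$.
There is a series $g$ with $\dim g\le k$ and $\dim(g|_L)\ge(k-1)n$.
\end{corollary}
\begin{proof}
Take $\lambda_1,\dots,\lambda_{k-1}\in\R$ linearly independent over $\Q$ and let
$g:=\sum_i\exp(\lambda_it/(1-t))$. Its summands and $1/(1-t)$ generate a
differential algebra, so $\dim g\le k$. We have
\[
  g|_L=\frac1n\sum_{\zeta^n=1}\ \sum_{i=1}^{k-1}
  \exp\Bigl(\frac{\lambda_i\zeta t}{1-\zeta t}\Bigr).
\]
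Comparing poles, the $(k-1)n$ exponents are linearly independent over $\Q$
modulo constants. Exponentials of such rational functions are algebraically
independent over $\C(t)$~\cite{Kol68}. In particular their Wronskian is nonzero,
so each of them is a $\C(t)$-linear combination of derivatives of $g|_L$. Thus
$\tau(g|_L)\ge(k-1)n$.
\end{proof}

\section{Decision problems for polynomial systems}

\subsection{Relative reduction problem}

We prove Theorem~\ref{thm:undec} by reduction from Hilbert's tenth problem. The
behaviour under the first input will occupy all but one of the dimensions, and
will determine the drift and the output there. The behaviour under the second
input is one-dimensional. To save a dimension, one has to fit it on a curve
which is invariant under that drift.

Fix a nonconstant polynomial $P\in\Z[z_1,\dots,z_n]$. Let $r:=2n+2$, and name
the state variables
\[
  (X_1,\dots,X_r)=(T,W,Z_1,\dots,Z_n,Y_1,\dots,Y_n).
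\]
Define the polynomials
\[
  Q:=\sum_{i=1}^n(Z_i^2+Y_i^2)-TW,\qquad
  E:=Q^2+\bigl(T^{\deg P}P(Z_1/T,\dots,Z_n/T)\bigr)^2
\]
and the cubic vector field $V$ given by
\begin{align*}
  VT&=T^3, &
  VW&=T^2W+2\sum_{i=1}^nY_i\bigl((1+Z_i)Y_i-T\bigr),\\
  VZ_i&=T^2Z_i, &
  VY_i&=T^2Y_i+T\bigl((1+Z_i)Y_i-T\bigr).
\end{align*}
Both $E$ and $V$ vanish at the origin. Call $\gamma\in\R[[t]]^r$ an
\emph{admissible curve} if $\gamma(0)=0$, its $T$-coordinate is $t$, and
\begin{equation}\label{eq:admissible}
  E(\gamma)=0,\qquad V(\gamma)=t^3\gamma'.
\end{equation}

\begin{lemma}\label{lem:curves}
If $P$ has a zero in $\N^n$, then there is an admissible curve in $\Z[t]^r$.
If there is a convergent admissible curve, then $P$ has a zero in $\N^n$.
\end{lemma}
\begin{proof}
Write the coordinates of $\gamma$ as $T=t$, $W$, $Z_i=tz_i$, and $Y_i=ty_i$,
with $z_i,y_i\in\R[[t]]$. A sum of squares of real power series vanishes only if
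each term does. So $E(\gamma)=0$ is equivalent to
\begin{equation}\label{eq:constraint}
  W=t\sum_i(z_i^2+y_i^2),\qquad P(z_1,\dots,z_n)=0.
\end{equation}
The $Z_i$- and $Y_i$-components of $V(\gamma)=t^3\gamma'$ simplify to
\begin{equation}\label{eq:euler}
  z_i'=0,\qquad t^2y_i'=(1+tz_i)y_i-1.
\end{equation}
The $T$-component is trivial. The $W$-component follows
from~\eqref{eq:constraint} and~\eqref{eq:euler}, because
\[
  t^3W'=t^2W+2\sum_it^4y_iy_i'
       =t^2W+2\sum_ity_i\bigl((1+tz_i)\,ty_i-t\bigr).
\]
For a constant $z_i$, the second equation in~\eqref{eq:euler} has the unique
power series solution
\[
  y_i=\sum_{\ell\ge0}t^\ell\prod_{j=0}^{\ell-1}(j-z_i).
\]
Admissible curves therefore correspond to the real zeros of $P$. If $z_i\in\N$,
then $y_i\in\Z[t]$. Otherwise the ratios of consecutive coefficients tend to
infinity, and $y_i$ diverges.
\end{proof}

Let $\mathcal A$ be the system over $\{a_0,a_1\}$ with output $T$, initial
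state $0$, and vector fields
\begin{align*}
  \Delta_0&:=V+E\,\partial_{X_1}+E^2\,\partial_{X_r},\\
  \Delta_1&:=X_2\,\partial_{X_1}+\dots+X_r\,\partial_{X_{r-1}}+\partial_{X_r}.
\end{align*}
The term $E\,\partial_{X_1}$ makes $E$ visible at the output. The term
$E^2\,\partial_{X_r}$ ensures accessibility.

\begin{lemma}\label{lem:minimal}
The system $\mathcal A$ is accessible and observable.
\end{lemma}
\begin{proof}
Observability holds since $\Delta_1^{j-1}T=X_j$ for $1\le j\le r$.

As a vector field, $\Delta_1(x)=Jx+e_r$, where $J$ is the nilpotent shift matrix
and $e_r$ is the last unit vector. Its trajectory from the origin is
$c(s)=(s^r/r!,\dots,s^2/2,s)$. The derivatives at $s=0$ of the polynomial vector
\[
  v(s):=\exp(-sJ)\,\Delta_0(c(s))
\]
are the values at the origin of the brackets
$\operatorname{ad}_{\Delta_1}^j\Delta_0$. It thus suffices to show that
$\lambda v(s)\not\equiv0$ for every nonzero row vector $\lambda$.

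In $Q(c(s))$, the term $TW$ has degree $2r-1$ and the other terms have degree at
most $2r-4$. Since $E$ is a sum of real squares, the degree $d$ of $E(c(s))$
satisfies $d\ge4r-2\ge3r$. Hence $V+E\,\partial_{X_1}$ contributes to
$\lambda v(s)$ a polynomial of degree at most $d+r-1<2d$. The remaining
contribution is
\[
  E(c(s))^2\cdot\lambda\exp(-sJ)e_r
  =E(c(s))^2\sum_{j=1}^r\lambda_j\frac{(-s)^{r-j}}{(r-j)!},
\]
which is nonzero and has degree at least $2d$.
\end{proof}

Let $\mathcal B$ be the one-dimensional system $S'=S^3+u_2$, $S(0)=0$, with
output $S$, over $\{a_0,a_2\}$. Denote the generating series of $\mathcal A$ and
$\mathcal B$ by $g_1$ and $g_2$. By~\eqref{eq:hom},
\begin{equation}\label{eq:g2}
  \delta_{a_0}g_2=g_2^3,\qquad\delta_{a_2}g_2=1.
\end{equation}
The output of our reduction is the two-input system $\mathcal S_P$ of dimension
$r+1$ with vector fields $\Delta_0+S^3\partial_S$, $\Delta_1$, $\partial_S$,
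output $T+S$, and initial state $0$. Its first two vector fields preserve the
ideal $\langle S\rangle$, and its first and third preserve
$\langle X_1,\dots,X_r\rangle$. Its generating series therefore agrees with
$g_1$ on $\{a_0,a_1\}^*$ and with $g_2$ on $\{a_0,a_2\}^*$.

\begin{lemma}\label{lem:reduction}
The following conditions are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $P$ has a zero in $\N^n$.
\item $\mathcal S_P$ is $\Lsep$-equivalent to a polynomial system of dimension
$r$ with integer data.
\item $\mathcal S_P$ is $\Lsep$-equivalent to an analytic system of dimension at
most $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For ``$(1)\Rightarrow(2)$'', take an admissible curve $\gamma\in\Z[t]^r$ from
Lemma~\ref{lem:curves}. Extend $\mathcal A$ with the vector field
\[
  \Delta_2:=\sum_{j=1}^r\gamma_j'(T)\,\partial_{X_j}.
\]
On $\{a_0,a_1\}^*$ the generating series is still $g_1$.
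By~\eqref{eq:admissible}, every polynomial $f$ satisfies
\[
  (\Delta_0f)\circ\gamma=t^3(f\circ\gamma)',\qquad
  (\Delta_2f)\circ\gamma=(f\circ\gamma)'.
\]
These are the two derivations of $\mathcal B$. As $T\circ\gamma=t$ and
$\gamma(0)=0$, the generating series on $\{a_0,a_2\}^*$ is $g_2$.

The implication ``$(2)\Rightarrow(3)$'' is immediate.

For ``$(3)\Rightarrow(1)$'', consider an analytic system as in~(3). Without its
second input, it realises $g_1$. By Lemmas~\ref{lem:fliess}
and~\ref{lem:minimal} its dimension is $r$, and in suitable analytic coordinates
it has initial state $0$, output $T$, and drift $\Delta_0$. Let $G$ be the
analytic vector field of its second input in these coordinates.

From now on we consider only $\Delta_0$ and $G$, and we take $\sem\cdot$ over
$\{a_0,a_2\}$. Then $\sem T=g_2$. By~\eqref{eq:hom} and~\eqref{eq:g2},
\[
  \sem E=\sem{\Delta_0T-T^3}=0,\qquad (GT)(0)=1.
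\]
Let $N$ be the leaf of $\Delta_0,G$ from Lemma~\ref{lem:nagano}. The first
equality shows that $E$ vanishes on $N$, and hence so does $Q$.

We claim that $N$ is a curve. If $\beta$ is an analytic path in $N$ with
$\beta(0)=0$, then $Q(\beta'(0))$ is the coefficient of $s^2$ in
$Q(\beta(s))=0$. Thus $Q$ vanishes on the tangent space of $N$ at the origin.
But $Q$ is positive definite on the hyperplane $W=-T$. So the tangent space
meets this hyperplane only in $0$, and has dimension at most one. It contains
$G(0)$, whose $T$-component is $1$. Hence $N$ is an analytic curve, and it has a
convergent parametrisation $\gamma$ with $\gamma(0)=0$ and $T$-coordinate $t$.

The drift $\Delta_0$ is tangent to $N$, and on $N$ it equals $V$, whose
$T$-component is $t^3$. Therefore $V(\gamma)=t^3\gamma'$. So $\gamma$ is a
convergent admissible curve, and~(1) follows from Lemma~\ref{lem:curves}.
\end{proof}

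\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Matiyasevich's nine unknowns theorem~\cite{Jon82}, it is undecidable whether
an integer polynomial in nine variables has a zero in $\N^9$. For $n=9$ the
system $\mathcal S_P$ has dimension $21$, and it is computable from $P$. Both
statements follow from Lemma~\ref{lem:reduction}.
\end{proof}

\begin{corollary}\label{cor:degree}
For the systems of Theorem~\ref{thm:undec} which have an $\Lsep$-equivalent
polynomial system of dimension at most $20$, the least degree of such a system
is not bounded by any computable function of the given system.
\end{corollary}
\begin{proof}
It suffices to show that the problem becomes decidable when a degree bound is
given. Treat the unknown coefficients of the smaller system as additional state
variables with zero derivatives. Run it in parallel with the given system, and
take the difference of the outputs. For each of the alphabets $\{a_0,a_1\}$ and
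$\{a_0,a_2\}$, the algorithm of~\cite[Sec.~IV-A]{Cle25} computes generators of
the ideal of all iterated Lie derivatives of this difference. Thus
$\Lsep$-equivalence amounts to finitely many computable polynomial equations in
the unknown coefficients and initial state. Their solvability over $\R$ is
decidable by Tarski's theorem.
\end{proof}

\begin{remark}\label{rem:lie}
For $L=\Sigma^*$, the least dimension of an equivalent analytic system is
computable. It is the Lie rank~\cite{Fli83}, that is, the rank at $x_0$ of the
pairing between iterated brackets of the vector fields and differentials of
iterated Lie derivatives of $q$. The $\Q[X]$-modules generated by the brackets
of depth at most $j$ form an ascending chain, as do those generated by the
differentials of depth at most $j$. Both chains stabilise by Noetherianity, and
by the Leibniz rule they do so as soon as two consecutive terms agree. Their
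generators give a finite matrix of the required rank.
\end{remark}

\subsection{Reduction and bilinear immersion problems}

Without a language to relax the specification, we obtain hardness from the
transcendence degree.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance $c_1,\dots,c_n,b\ge1$ of the subset sum problem, written in
binary. Its number of solutions $\kappa$ is the coefficient of $s^b$ in
$F(s):=\prod_i(1+s^{c_i})$. Fix an integer $p\ge1/\eta$ and let
$\ell:=(n+3)^p$. Integrating term by term,
\[
  \Phi(s):=s^{b+\ell}\int_1^s\frac{F(\sigma)}{\sigma^{b+1}}\,d\sigma
  =\Pi(s)+\kappa\,s^{b+\ell}\log s
\]
for a polynomial $\Pi$. With $v:=1/s$ and $w_i:=1+s^{c_i}$ we have
\[
  s'=1,\qquad v'=-v^2,\qquad w_i'=c_iv(w_i-1),\qquad
  \Phi'=(b+\ell)v\Phi+s^{\ell-1}w_1\cdots w_n,
\]
with respective initial values $1,1,2,0$. Take $\ell$ copies of this system,
multiply the vector field of the $j$-th copy by $j$, and add the outputs $\Phi$.
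The result is computable in polynomial time, has dimension $k=\ell(n+3)$, and
has output
\[
  g=\sum_{j=1}^\ell\Phi(1+jt).
\]

If $\kappa=0$, then $g$ is a polynomial in $t$. So $\dim g\le1$, and $g$ is the
output of a linear system.

Suppose that $\kappa\ne0$. A sufficiently high derivative of $g$ is then a
rational function with poles at $t=-1/j$ for $1\le j\le\ell$. Bilinear systems
without inputs have entire outputs, so none of them realises $g$. Moreover, $t$
is algebraic over the fraction field of $\Obs(g)$. For $0\le i<\ell$,
\[
  g^{(i)}\in\R(t)+\kappa\sum_{j=1}^\ell
  \bigl((1+jt)^{b+\ell}\bigr)^{(i)}\log(1+jt).
\]
The matrix of coefficients of the logarithms is invertible over $\R(t)$, since
at $t=0$ it is a Vandermonde matrix up to nonzero row factors. Hence every
$\log(1+jt)$ is algebraic over the fraction field of $\Obs(g)$ as well. These
logarithms are algebraically independent over $\C(t)$, because analytic
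continuation shifts them independently by arbitrary multiples of
$2\pi\sqrt{-1}$. By Theorem~\ref{thm:dim},
\[
  \dim g\ge\tau(g)\ge\ell=k^{1-1/(p+1)}\ge k^{1-\eta}.\qedhere
\]
\end{proof}

\section{Future directions}

We have not determined whether $\dim g$ is computable, nor whether bilinear
immersion is decidable. The proof of Theorem~\ref{thm:undec} depends on the
freedom to change the series outside $\Lsep$, so it applies to neither problem.
By Theorem~\ref{thm:dim}, computing $\dim g$ within a constant additive error is
the same problem as computing $\tau(g)$ within a constant additive error. For
the exact value one would also need a criterion for the extra state.

It would also be interesting to classify the commutative regular languages for
which relative reduction is decidable. A natural first case is the set of words
with at most $j$ letters other than $a_0$, which corresponds to preserving the
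Volterra kernels up to order $j$.

\end{document}
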